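# Worst-Case Rates of Descent Algorithms with and without Line Search for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the Wolfe line search with a closed-form step length on smooth convex functions. The error is measured against the initial distance to a minimizer, and the worst case is taken over all dimensions and all admissible directions and steps. For steepest descent with Armijo parameter $\sigma<1/2$, the Wolfe line search loses the rate $O(1/k)$. We determine the exact order $k^{-\gamma}$ for $1/10\le\sigma<1/2$. As $\sigma\to0$, we bound the exponent between $(e+o(1))\sigma$ and $(2/\ln2+o(1))\sigma$. For directions whose cosine with the negative gradient is at least $c<1$, we determine the exact order when $c\le1/\cosh1$ or $\sigma\ge1/2$. For every $c$ and every $\sigma<1/2$, the closed-form step has a strictly better exponent, provided that it uses an upper bound on the Lipschitz constant that is accurate up to a fixed factor. We also find the exact condition under which steepest descent with an expanding backtracking rule keeps the rate $O(1/k)$ for every initial trial step.

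**Keywords:** Convex Optimization, Descent Method, Wolfe Line Search, Worst-Case Convergence Rate

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is convex and has an $L$-Lipschitz gradient. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A descent method sets $x_{k+1}=x_k+\alpha_kd_k$. The usual requirement on the direction $d_k\ne0$ is the angle condition
$$-g_k^Td_k\ge c\|g_k\|\|d_k\|,\qquad 0<c\le1.\tag{2}$$
The case $c=1$ is steepest descent. The usual requirements on the step are the Armijo and Wolfe conditions [1] [2]
$$f(x_k+\alpha_kd_k)\le f_k+\sigma\alpha_kg_k^Td_k,\tag{3}$$
$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\mu g_k^Td_k,\tag{4}$$
with $0<\sigma<\mu<1$. A standard choice is $\sigma=10^{-4}$ (see [3]).

To avoid the cost of testing these conditions, Sun and Zhang [4] and Chen and Sun [5] gave the step of conjugate gradient methods by a formula. Shi and Shen [6] and Zhou [7] did so for other descent methods. Chen, Luo, Han and Chen [8] use (3) and (4), with $\sigma<1/2<\mu$, in the first iteration only. Afterwards they take
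$$\alpha_k=-\frac{g_k^Td_k}{L_k\|d_k\|^2},\tag{5}$$
where $L_k$ estimates $L$. These papers show that global convergence survives the removal of the line search. We ask what happens to the order of convergence.

If the initial level set has diameter $D$, both kinds of step give the bound $O(LD^2/k)$. But $D$ may be infinite, or far larger than the distance $R$ from the starting point to a minimizer. For steepest descent, $D$ can be replaced by $R$ if $\sigma\ge1/2$, as in [9]. It can also be replaced if the steps are bounded, by the distance estimates of [10] [11]. Neither case covers the Wolfe search with its usual parameters. For exact line search, the worst-case rate is known under strong convexity [12], and without it the iterates can fail to converge [13]. The recent lower bounds in [14] [15] concern step lengths fixed in advance. To our knowledge, the rate of the Wolfe search in terms of $L$ and $R$ has not been determined.

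We prove the following worst-case results. Each lower bound at iteration $k$ uses a function, depending on $k$, of $O(\log k)$ variables.

- For steepest descent with $1/10\le\sigma<1/2$, the error under (3) and (4) has exact order $LR^2k^{-1/(1+Q)}$, where $Q>0$ solves
$$\min_{0<q<1}\left(\frac{q^{-Q}}{1-q}+\frac q{1-q^{1+Q}}\right)=\frac{1-\sigma}\sigma.\tag{6}$$
For smaller $\sigma$ we obtain two-sided bounds. At $\sigma=10^{-4}$ the exponent lies between $2.71\cdot10^{-4}$ and $2.89\cdot10^{-4}$.
- For $c<1$ we find the exact order if $c\le1/\cosh1\approx0.648$ or $\sigma\ge1/2$.
- For every $c$ and every $\sigma<1/2$, the step (5) with $L\le L_k=O(L)$ has a strictly better exponent than the Wolfe search.
- Steepest descent that first tries twice the previous step, and then halves it until (3) holds, has the rate $O(LR^2/k)$ for every initial trial step if and only if $\sigma\ge1/4$.

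The loss occurs because a long step can pass the test (3) while multiplying the distance to the minimizer. Our upper bounds weigh this growth against the decrease of $f$, a device used by DeVore and Temlyakov [16] for greedy approximation. Our lower bounds use the interpolation theorem of Taylor, Hendrickx and Glineur [17].

Section 2 states the algorithms. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists numerical values of the exponents.

## 2. Descent Algorithms

We make two assumptions.

(H1) The function $f:\mathbb R^n\to\mathbb R$ is convex, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

(H2) There is a minimizer $x^*$ with $\|x_1-x^*\|\le R$. We write $f^*=f(x^*)$.

**Algorithm 2.1.** Choose $x_1$, $c\in(0,1]$ and one of the rules in Step 3. Set $k=1$.

Step 1. If $g_k=0$, stop, and regard all later iterates as equal to $x_k$.

Step 2. Choose $d_k\neq0$ satisfying (2).

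Step 3. Compute $\alpha_k>0$ by the chosen rule.

- **(W)** Take any step satisfying (3) and (4).
- **(M)** Take the largest step satisfying (3).
- **(F)** Use formula (5) with $\rho L\le L_k\le\bar\rho L$, where $1/2<\rho\le\bar\rho$.
- **(B)** With $d_k=-g_k$, take the largest of $\alpha_{k-1}\beta^j$, $j=-1,0,1,\dots$, that satisfies (3). Here $\beta\in(0,1)$ and $\alpha_0>0$ are given.

Step 4. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

Let $E_k^W$ be the supremum of $(f_k-f^*)/(LR^2)$ over all dimensions, all problems satisfying (H1) and (H2), and all runs with rule (W). Define $E_k^M$ and $E_k^F$ in the same way. The constants in $O$, $\Omega$ and $\Theta$ depend only on the parameters of the algorithm.

**Remark 2.1.** The function $\alpha\mapsto f(x_k+\alpha d_k)-f_k-\sigma\alpha g_k^Td_k$ is convex, vanishes at zero with negative slope, and tends to $+\infty$. Hence (M) selects the unique positive step giving equality in (3). By convexity this step satisfies (4) for every $\mu\ge\sigma$. Therefore $E_k^M\le E_k^W$.

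**Remark 2.2.** The value $\rho=1/2$, which is admitted in [8], has to be excluded. For $f(x)=Lx^2/2$ and $L_k=L/2$, formula (5) gives $x_{k+1}=-x_k$.

## 3. Global Convergence Rates

In this section we normalize $x^*=0$, $f^*=0$ and $R=\|x_1\|$. We need only consider iterates with $f_k>0$. Put
$$s_k=x_{k+1}-x_k,\qquad m_k=-g_k^Ts_k,\qquad q_k=f_{k+1}/f_k,\qquad u_k=1-q_k.$$
Convexity gives $g_k^Tx_k\ge f_k$.

**Lemma 3.1.** Suppose that $\omega,M>0$, $p\ge0$, and for all $k$
$$f_k-f_{k+1}\ge\frac\omega L\|g_k\|^2,\qquad f_k^p\|x_k\|^2\le M^2f_1^p.\tag{7}$$
Then $f_k\le LR^2\big(1+(k-1)\omega R^2/M^2\big)^{-1/(1+p)}$. Under (W), the first condition holds with $\omega=\sigma(1-\mu)c^2$.

*Proof.* Let $\varepsilon_k=f_k/(LR^2)$, so that $\varepsilon_1\le1/2$. From (7) and $\|g_k\|\ge f_k/\|x_k\|$ we get $\varepsilon_k-\varepsilon_{k+1}\ge\omega(R/M)^2\varepsilon_k^{2+p}$. Thus
$$\varepsilon_{k+1}^{-1-p}-\varepsilon_k^{-1-p}\ge\varepsilon_k^{-2-p}(\varepsilon_k-\varepsilon_{k+1})\ge\omega R^2/M^2,$$
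and summation proves the bound.

Under (W) we have $(1-\mu)m_k\le(g_{k+1}-g_k)^Ts_k\le L\|s_k\|^2$. Together with (2) this gives $m_k\ge(1-\mu)c^2\|g_k\|^2/L$. Now apply (3). □

For $t\ge0$ define
$$N(t)=\frac t{2c}+\sqrt{\frac{t^2}{4c^2}+1-t}.$$
This is the larger root of
$$N^2-\frac tcN+t-1=0.\tag{8}$$

**Lemma 3.2.** If $0<c\|g\|\|s\|\le-g^Ts\le t\,g^Tx$ with $t>0$, then $\|x+s\|\le N(t)\|x\|$.

*Proof.* We may assume $n\ge2$. Let $m=-g^Ts$, $t'=m/g^Tx\le t$ and $c'=m/(\|g\|\|s\|)\ge c$. Then $x+s=(I+t'sg^T/m)x$.

On a plane containing $g$ and $s$, this matrix has determinant $1-t'$ and squared Frobenius norm $2-2t'+t'^2/c'^2$. Its larger singular value there is therefore the larger root of (8) with $t',c'$ in place of $t,c$, which is at most $N(t')$. On the orthogonal complement the matrix is the identity.

The radicand in $N(t)$ equals $(1-t/2)^2+(c^{-2}-1)t^2/4$, so $N$ is convex. Since $N(0)=1$ and $N'(0)\ge0$, we have $1\le N(t')\le N(t)$. □

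**Theorem 3.1.** Let
$$P=\sup_{0<t<1/\sigma}\phi(t),\qquad\phi(t)=\frac{2\ln N(t)}{-\ln(1-\sigma t)}.\tag{9}$$
Then $E_k^W=O(k^{-1/(1+P)})$.

*Proof.* Since $N(t)\le1+t/c$, we have $P\le2/(\sigma c)<\infty$. By (3), $m_k\le u_kf_k/\sigma\le(u_k/\sigma)g_k^Tx_k$. Lemma 3.2 gives
$$\|x_{k+1}\|^2\le N(u_k/\sigma)^2\|x_k\|^2\le q_k^{-P}\|x_k\|^2.$$
So (7) holds with $p=P$ and $M=R$. □

For $c=1$ and $\sigma\ge1/2$ we get $P=0$, which is the classical rate. For $c=1$ and $\sigma<1/2$, the worst single step cannot be repeated, and we must use all earlier gradients. Put
$$\kappa=\frac{1-\sigma}\sigma>1,\qquad K(q,\Lambda)=\frac\Lambda{1-q}+\frac{q\Lambda}{\Lambda-q}\quad(0<q<1<\Lambda).$$
Equation (6) reads $\min_qK(q,q^{-Q})=\kappa$.

This minimum is attained and is continuous in $Q>0$. It is strictly increasing in $Q$, because $K(\Lambda^{-1/Q},\Lambda)$ is so for each $\Lambda$. It tends to $1$ as $Q\to0$, and it exceeds $\min_q q^{-Q}/(1-q)=Q(1+1/Q)^{1+Q}>eQ$. Hence (6) has a unique solution, and
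$$0<Q<\kappa/e.\tag{10}$$

Fix a minimizer $\bar q$ in (6), and put $\bar u=1-\bar q$, $\bar\Lambda=\bar q^{-Q}$ and $\vartheta=\bar q/\bar\Lambda$. The first-order condition is
$$\frac{\bar\Lambda}{\bar u}\Big(Q-\frac{\bar q}{\bar u}\Big)=\frac{\bar q(1+\vartheta Q)}{(1-\vartheta)^2}.\tag{11}$$

**Lemma 3.3.** There is $\nu>0$ with the following property. Let $0<q<1$ and $0<z'\le1$, and set
$$u=1-q,\qquad\Lambda=\max\{1,\kappa u-qz'\},\qquad z=u+qz'/\Lambda.$$
Then $0<z\le1$ and $\Lambda q^Q\le(z/z')^\nu$.

*Proof.* The bounds on $z$ are clear. If $\Lambda=1$, then $z\ge z'$ and any $\nu>0$ works. Otherwise
$$\kappa=\frac\Lambda u+\frac{qz'}u,\qquad z=u+\frac{qz'}\Lambda,\qquad1=u+q.\tag{12}$$
These identities also hold for $\bar q,\bar u,\bar\Lambda$ and $z=z'=\bar z:=\bar u/(1-\vartheta)$.

Put $w=\bar q\bar z/(\kappa\bar u)\in(0,1)$ and $v=w/(1-\vartheta)$, so that $w+v\vartheta=v$. Dividing (11) by $\kappa$ gives
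$$v+(1-w)\bar q/\bar u=Q(1-v).\tag{13}$$
In particular, $v<1$.

Let $X,Y,U,Z,Z'$ be the logarithms of $\Lambda/\bar\Lambda$, $q/\bar q$, $u/\bar u$, $z/\bar z$ and $z'/\bar z$. The weighted arithmetic-geometric mean inequality, applied to each identity in (12), yields
$$(1-w)X+w(Y+Z')-U\le0,$$
$$(1-\vartheta)U+\vartheta(Y+Z'-X)\le Z,$$
$$\bar uU+\bar qY\le0.$$
Add these with multipliers $1$, $v$ and $(1-w)/\bar u$. The terms in $U$ cancel, and (13) gives
$$(1-v)(X+QY)\le v(Z-Z').$$
Since $\bar\Lambda\bar q^Q=1$, this is the claim with $\nu=v/(1-v)$. □

**Theorem 3.2.** If $c=1$ and $\sigma<1/2$, then $E_k^W=O(k^{-1/(1+Q)})$.

*Proof.* We may take $d_k=-g_k$. Put
$$a_j=\alpha_jf_j,\qquad t_j=u_j/\sigma,\qquad r_j=R^2+\sum_{i<j}(t_i-2)a_i,\qquad\tau_j=f_j\sum_{i<j}\alpha_i.$$
By (3), $\|s_i\|^2\le t_ia_i$. Expanding $\|x_{i+1}\|^2$ and summing, we obtain
$$0\le2\sum_{i<j}(\alpha_ig_i^Tx_i-a_i)\le r_j-\|x_j\|^2.\tag{14}$$

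Next, multiply the convexity inequality $g_i^T(x_{j+1}-x_i)\le f_{j+1}-f_i$ by $\alpha_i$ and sum over $i<j$. With (14) this gives
$$(x_1-x_j)^Tx_{j+1}\le q_j\tau_j+\tfrac12(r_j-\|x_j\|^2).$$
Since $a_j\le\alpha_jg_j^Tx_j=\|x_j\|^2-x_j^Tx_{j+1}$ and $\|x_j\|^2\le r_j$, it follows that
$$a_j\le r_j+q_j\tau_j+R\|x_{j+1}\|.$$

For $c=1$ we have $N(t)=\max\{1,t-1\}$, so Lemma 3.2 gives $\|x_{j+1}\|\le\|x_j\|/\sigma$. Let $D_j=\max_{i\le j}\|x_i\|$ and $\tilde r_j=r_j+RD_j/\sigma$. Then
$$0\le a_j\le\tilde r_j+q_j\tau_j,\qquad\tau_{j+1}=q_j(\tau_j+a_j),$$
$$\tilde r_{j+1}=\tilde r_j+(t_j-2)a_j+\frac R\sigma(D_{j+1}-D_j).$$

Fix $k$ and set $z_k=1$. For $j=k-1,\dots,1$, define $\Lambda_j$ and $z_j$ as in Lemma 3.3, with $q=q_j$ and $z'=z_{j+1}$. Let $V_j=\tilde r_j+(1-z_j)\tau_j$. Then
$$\begin{aligned}V_{j+1}-\frac R\sigma(D_{j+1}-D_j)&=\tilde r_j+(1-z_{j+1})q_j\tau_j+(\kappa u_j-q_jz_{j+1}-1)a_j\\&\le\tilde r_j+(1-z_{j+1})q_j\tau_j+(\Lambda_j-1)(\tilde r_j+q_j\tau_j)\\&=\Lambda_jV_j.\end{aligned}$$
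Lemma 3.3 gives $\Lambda_j\cdots\Lambda_{k-1}\le(f_j/f_k)^Q$. Also $V_k\ge\|x_k\|^2$ and $V_1=R^2(1+1/\sigma)$. Therefore, for every $k$,
$$\Big(\frac{f_k}{f_1}\Big)^Q\|x_k\|^2\le R^2\Big(1+\frac1\sigma\Big)+\frac R\sigma\sum_{j=2}^k\Big(\frac{f_j}{f_1}\Big)^Q(D_j-D_{j-1}).\tag{15}$$

Let $M^2$ be the maximum of the left side over $1\le k\le k_0$, so that $M\ge R$. Since $f_j$ decreases, $(f_j/f_1)^Q\le\min\{1,M^2/D_j^2\}$ for $j\le k_0$. For $k\le k_0$, the sum in (15) is thus at most
$$\int_R^\infty\min\{1,M^2/D^2\}\,dD=2M-R.$$
Hence $M^2\le R^2+2RM/\sigma$, and so $M\le3R/\sigma$. As $k_0$ is arbitrary, Lemma 3.1 applies with $p=Q$. □

**Theorem 3.3.** Let $\sigma_0=1-1/(2\rho)$ and $P_0=(1-c)/(\sigma_0c)$. Then $E_k^F=O(k^{-1/(1+P_0)})$.

*Proof.* Formula (5) gives $m_k=L_k\|s_k\|^2\ge c^2\|g_k\|^2/(\bar\rho L)$. By (H1),
$$f_k-f_{k+1}\ge m_k-L\|s_k\|^2/2\ge\sigma_0m_k.$$
This proves the first condition in (7).

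The largest eigenvalue of $s_kg_k^T+g_ks_k^T$ is at most $\|s_k\|\|g_k\|-m_k\le m_k(1-c)/c$. Since $g_k^Tx_k\ge f_k$, we get $2s_k^Tx_k\le P_0u_k\|x_k\|^2$. Consequently
$$\|x_{k+1}\|^2\le(1+P_0u_k)\|x_k\|^2+\frac{f_k-f_{k+1}}{\sigma_0\rho L}.$$
Multiply by $f_{k+1}^{P_0}$, use $(1+P_0u)(1-u)^{P_0}\le1$, and sum. This proves the second condition in (7), with $p=P_0$ and $M^2=R^2(1+1/(2\sigma_0\rho))$. □

## 4. Sharpness of the Rates

Our examples have two phases. First, $O(\log k)$ long steps carry the iterate far from the minimizer. Then the iterate zigzags back through a narrow valley.

**Lemma 4.1** (see [17]). Let $(x_a,g_a,f_a)$ be finitely many triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. There is a function satisfying (H1) with $f(x_a)=f_a$ and $\nabla f(x_a)=g_a$ for all $a$ if and only if
$$f_b-f_a-g_a^T(x_b-x_a)\ge\frac{\|g_a-g_b\|^2}{2L}\quad\text{for all }a,b.\tag{16}$$

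The next definition describes the first phase before smoothing.

**Definition 4.1.** Let $0<q<1<N$ and $\Lambda=N^2$. A *$(q,\Lambda)$-chain* consists of vectors $v_i$ and $w_i\in\operatorname{span}\{v_i,v_{i+1}\}$, $i\ge0$, in a real Hilbert space, such that for some $A,W>0$ and $\chi\in[0,1)$:

a) $\|v_i\|=N^i$, $\|w_i\|=W(q/N)^i$ and $\|v_{i+1}-v_i\|=A(\Lambda/q)^i\|w_i\|$;

b) $\langle w_i,v_i\rangle=q^i$, $\langle w_i,v_j\rangle\le q^j$ for $j>i$, and $\langle w_i,v_j\rangle\le\chi q^j$ for $j<i$;

c) $\langle w_i,v_i-v_{i+1}\rangle=(q^i-q^{i+1})/\sigma\ge c\|w_i\|\|v_i-v_{i+1}\|$.

**Lemma 4.2.** Suppose that a $(q,\Lambda)$-chain exists, and let $p=\ln\Lambda/\ln(1/q)$. Then $E_k^M=\Omega(k^{-1/(1+p)})$. The examples have dimension at most $4+\ln k/\ln(\Lambda/q)$.

*Proof.* Let $\mathbf e,\mathbf e'$ be orthonormal and orthogonal to the chain.

*The first phase.* For $\delta>0$ put
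$$a_i=A(\Lambda/q)^i,\qquad\ell_i=\delta q^{i/2},\qquad\delta_i=\ell_i/a_i,\qquad\xi_i=\sum_{l\ge i}\ell_l,\qquad\zeta_i=(q/N)^i.$$
Fix $\delta$ so small that $\xi_0^2\le\Lambda-1$ and $\xi_i\delta_i\le(1-\chi)q^i/2$ for all $i$. Define points, gradients and values by
$$X_i=v_i+\xi_i\mathbf e,\qquad G_i=w_i+\delta_i\mathbf e,\qquad F_i=q^i+\sigma\sum_{l\ge i}\ell_l\delta_l.$$
Then $N^i\le\|X_i\|\le N^{i+1}$ and $q^i\le F_i\le2q^i$. By a) and c),
$$\|X_{i+1}-X_i\|=a_i\|G_i\|,\qquad\frac{F_i-F_{i+1}}\sigma=\langle G_i,X_i-X_{i+1}\rangle\ge ca_i\|G_i\|^2.\tag{17}$$

Set $X_\infty=0$, $F_\infty=0$ and $\Delta_{ij}=F_j-F_i-\langle G_i,X_j-X_i\rangle$. The sequence $\delta_i$ decreases, so b) gives, for $i<j\le\infty$,
$$\Delta_{ij}\ge\sum_{i\le l<j}\ell_l(\delta_i-\sigma\delta_l)\ge(1-\sigma)\ell_i\delta_i=\frac{(1-\sigma)\delta^2}A\zeta_i^2.$$
For $j<i$ it gives $\Delta_{ij}\ge(1-\chi)q^j-\xi_j\delta_j\ge(1-\chi)q^j/2$. With $\varepsilon=\min\{(1-\sigma)\delta^2/A,\,(1-\chi)/2,\,1-q\}$, we conclude that
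$$\Delta_{ij}\ge\varepsilon\zeta_{\min(i,j)}^2\qquad(i\ne j,\ i<\infty).\tag{18}$$

*The second phase.* Given $k$, let $J=1+\lfloor\ln k/\ln(\Lambda/q)\rfloor$. Put
$$\lambda=F_J/\|X_J\|\le2\zeta_J,\qquad\mathbf b=X_J/\|X_J\|,\qquad\eta=\sqrt{1/\sigma-1}.$$
Choose $\Gamma\ge2/\sqrt\sigma$ with $\|G_i\|\le\Gamma\zeta_i$ for all $i$. Take any $L\ge\max\{8,2\Gamma^2/\varepsilon\}$ independent of $k$, and let $h=2/L$. Starting from $Y_0=X_J$, define
$$H_m=\lambda(\mathbf b+(-1)^m\eta\mathbf e'),\qquad Y_{m+1}=Y_m-hH_m,\qquad\Phi_m=F_J-mh\lambda^2.$$
Then $\|H_m\|\le\Gamma\zeta_J$. For $0\le m\le k$, the number $\theta_m=mh\lambda^2/F_J$ satisfies $\theta_m\le2kh(q/\Lambda)^J\le1/2$. We have $\Phi_m=(1-\theta_m)F_J$, and $Y_m$ differs from $(1-\theta_m)X_J$ by a multiple of $\mathbf e'$.

*Interpolation.* Let $f^*=\|H_0\|^2/(2L)$, so that $0<f^*\le q^J/4$. We check (16) for the triples
$$(X_i,G_i,F_i)\ \ (0\le i<J),\qquad(Y_m,H_m,\Phi_m)\ \ (0\le m\le k),\qquad(0,0,f^*).$$
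If a pair contains a first-phase triple, and $i$ is the smallest such index in the pair, then the right side of (16) is at most $2\Gamma^2\zeta_i^2/L\le\varepsilon\zeta_i^2$.

Case 1: $x_a=X_i$. For $x_b=X_j$, $Y_m$ and $0$, the left side of (16) equals, respectively,
$$\Delta_{ij},\qquad(1-\theta_m)\Delta_{iJ}+\theta_m\Delta_{i\infty},\qquad\Delta_{i\infty}+f^*.$$
So (18) suffices.

Case 2: $x_a=Y_m$. The affine function $\Phi_m+\langle H_m,x-Y_m\rangle$ equals $\langle H_m,x\rangle$ for even $m$ and $\langle H_m,x\rangle-h\lambda^2\eta^2$ for odd $m$.

- At $X_i$ it is at most $\lambda\|X_i\|\le F_J$, and $F_i-F_J\ge(1-q)q^i\ge\varepsilon\zeta_i^2$.
- At $0$ it is nonpositive, so (16) follows from the choice of $f^*$.
- For $x_b=Y_{m'}$, both sides of (16) equal $0$ if $m-m'$ is even, and $h\lambda^2\eta^2$ otherwise.

Case 3: $x_a=0$. We have $F_i-f^*\ge q^i/4\ge\|G_i\|^2/(2L)$ and $\Phi_m-f^*\ge q^J/4\ge\|H_m\|^2/(2L)$.

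Lemma 4.1 now gives a function on a space of dimension at most $J+3$, with minimizer $0$. Consider the sequence $X_0,\dots,X_{J-1},Y_0,\dots,Y_k$. By (17) and the identity $\Phi_m-\Phi_{m+1}=\sigma h\|H_m\|^2$, each step satisfies (2) and gives equality in (3). By Remark 2.1, the sequence is a run with rule (M). It starts within distance $N$ of the minimizer, and its $k$th point has error at least
$$q^J/4\ge\tfrac14q\,k^{-1/(1+p)}.$$
Since $L$ and $N$ do not depend on $k$, the lemma follows. □

We construct chains from Gram matrices of the form
$$\langle v_i,v_{i+m}\rangle=\Lambda^iS_m\quad(i,m\ge0),\qquad S_0=1.\tag{19}$$
Such vectors exist whenever the Toeplitz matrix with entries $S_{|i-j|}N^{-|i-j|}$ is positive semidefinite.

**Lemma 4.3.** Let $c<1$, $0<t\le2$ and $\sigma t<1$. Then a chain exists with $q=1-\sigma t$ and $N=N(t)$.

*Proof.* Here $N>1$. Put $y=1-t\in[-1,q)$ and $b=(\Lambda-1)/(\Lambda+y)>0$. Let $r=q$ if $y\ge0$ and $r=0$ otherwise, with the convention $0^0=1$. Set
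$$S_m=1+\psi(1-r^m),\qquad\psi=\frac{by}{1-r}.$$
Then $S_mN^{-m}=(1+\psi)N^{-m}-\psi(r/N)^m$.

For $0\le a<1$, the matrix $(a^{|i-j|})$ is positive semidefinite, and its symbol is the Poisson kernel $\mathcal P_a(\varphi)=(1-a^2)/(1-2a\cos\varphi+a^2)$. If $y<0$, then $\psi<0$ and $1+\psi=\Lambda(1+y)/(\Lambda+y)\ge0$. Our matrix is then a convex combination of two such matrices.

If $y\ge0$, its symbol is $(1+\psi)\mathcal P_{1/N}-\psi\mathcal P_{q/N}$. The ratio $\mathcal P_{1/N}/\mathcal P_{q/N}$ is smallest at $\varphi=\pi$, where the symbol equals
$$\frac{N-1}{N+1}\left(1-\frac{2Ny(N+1)}{(N+q)(N^2+y)}\right).$$
This is positive, because $q>y$ and
$$(N+y)(N^2+y)-2Ny(N+1)=(N-y)(N^2-y)>0.$$
So vectors satisfying (19) exist in both cases.

Define $w_i=q^i(\Lambda v_i-v_{i+1})/(b\Lambda^{i+1})$. From $\Lambda-S_1=\Lambda b$ and $S_m-S_{m-1}=byr^{m-1}$ we get
$$\langle w_i,v_i\rangle=q^i,\qquad\langle w_i,v_{i+m}\rangle=q^iyr^{m-1}\le q^{i+m}\quad(m\ge1).$$
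With $a=q/\Lambda$ and $T_m=(\Lambda S_m-S_{m+1})/(\Lambda b)$, we also have $\langle w_{j+m},v_j\rangle=q^ja^mT_m$. Now $T_0=1$ and
$$T_m-T_{m-1}=yr^{m-1}(1-r/\Lambda)\le1-a.$$
Thus $T_m\le(2-a)^m$, and b) holds with $\chi=a(2-a)$.

Finally,
$$\|v_i-v_{i+1}\|^2=\Lambda^ib(\Lambda-y),\qquad\|\Lambda v_i-v_{i+1}\|^2=\Lambda^{i+1}b(\Lambda-y).$$
This gives a). By (8), it also gives $\|w_i\|\|v_i-v_{i+1}\|=q^i(\Lambda-y)/N=q^it/c$. Since $\langle w_i,v_i-v_{i+1}\rangle=q^it$, condition c) holds. □

**Theorem 4.1.** Let $c<1$, and let $P_2$ be the supremum in (9) restricted to $t\le2$. Then
$$P_2>\frac{1-c}{\sigma c},\qquad E_k^M=\Omega(k^{-1/(1+P_2)}).$$
If $\sigma\ge1/2$ or $c\le1/\cosh1$, then $P_2=P$, and both $E_k^W$ and $E_k^M$ are $\Theta(k^{-1/(1+P)})$.

*Proof.* Expansion at $t=0$ gives
$$\phi(t)=\frac{1-c}{\sigma c}\Big(1+\frac{1-\sigma}2t+O(t^2)\Big).$$
Also $\phi(t)\to0$ as $t\to1/\sigma$. So $P_2$ exceeds $(1-c)/(\sigma c)$ and is attained at some $t\in(0,2]$ with $\sigma t<1$. Lemmas 4.2 and 4.3 give the lower bound.

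If $\sigma\ge1/2$, then clearly $P_2=P$. Suppose that $c\le1/\cosh1$, which means $N(2)\ge e$. Differentiating (8) gives
$$\frac{tN'(t)}{N(t)}=1+\frac{t-2}{N(t)^2+1-t},$$
where the denominator equals $N(2N-t/c)>0$. For $t\ge2$ it follows that $N(t)\ge et/2$, and hence $N(t)^2+1-t\ge t$. Therefore
$$\frac{tN'(t)}{N(t)}\le1+\frac{t-2}t\le1+\ln\frac t2\le\ln N(t).$$
So $\ln N(t)/t$ is nonincreasing for $t\ge2$. The function $-t/\ln(1-\sigma t)$ also decreases, and thus $P_2=P$. Theorem 3.1 gives the matching upper bound. □

**Lemma 4.4.** Let $c=1$, $0<q<1<N$ and $\Lambda=N^2$. A $(q,\Lambda)$-chain exists in each of the following cases:

(i) $\sigma(1+\Lambda)=1-q$;

(ii) $K(q,\Lambda)=\kappa$ and
$$\Big(\frac Nq-1\Big)\Big(\frac\Lambda q-1-q\Big)>2.\tag{20}$$

*Proof.* Put $b=0$ in case (i) and $b=q/(\Lambda-q-q^2)$ in case (ii). In both cases $0\le2bq<N-q$. Take $S_m=-bq^m$ for $m\ge1$. The Toeplitz matrix is then diagonally dominant, so vectors satisfying (19) exist.

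Let $A=1+bq$ and $w_i=q^i(v_i-v_{i+1})/(A\Lambda^i)$. Then a) holds and $\langle w_i,v_i\rangle=q^i$. Also $\langle w_i,v_j\rangle\le0$ for $j<i$ and for $j=i+1$. For $j\ge i+2$,
$$\langle w_i,v_j\rangle=\frac{b(\Lambda-q)}{qA}\,q^j,$$
which is $0$ in case (i) and $q^j$ in case (ii). So b) holds with $\chi=0$.

The vector $w_i$ is a positive multiple of $v_i-v_{i+1}$, and
$$\langle w_i,v_i-v_{i+1}\rangle=tq^i,\qquad t=2+(\Lambda-1)/A.$$
In case (i), $t=1+\Lambda$. In case (ii), substitution gives $t=(1-q)(1+K(q,\Lambda))$. In both cases $\sigma t=1-q$, which proves c). □

**Theorem 4.2.** Let $c=1$.

(i) If $1/10\le\sigma<1/2$, then both $E_k^W$ and $E_k^M$ are $\Theta(k^{-1/(1+Q)})$.

(ii) If $\sigma<1/10$, then both are $O(k^{-1/(1+\kappa/e)})$ and $\Omega(k^{-1/(1+Q_-)})$, where $Q_-=\frac{\ln2}2\kappa-2>0$.

*Proof.* The upper bounds follow from Theorem 3.2 and (10).

(i) By Lemmas 4.2 and 4.4, it suffices to verify (20) at $(\bar q,\bar\Lambda)$. We drop the bars. Equation (11) says that
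$$Q=q/u+Hu,\qquad H=\vartheta(1+\vartheta Q)/(1-\vartheta)^2>0.$$
Since $\ln(1/q)\ge2u/(1+q)$, we obtain
$$\ln\Lambda\ge\frac{2(q+Hu^2)}{1+q}.\tag{21}$$

Case 1: $q\le2/3$. By (21), $N\ge e^{q/(1+q)}$. The functions $e^{q/(1+q)}/q$ and $e^{2q/(1+q)}/q$ decrease in $q$. So the left side of (20) is at least
$$\Big(\tfrac32e^{2/5}-1\Big)\Big(\tfrac32e^{4/5}-\tfrac53\Big)>1.23\cdot1.67>2.$$

Case 2: $q>2/3$. Then $Q>2$. If $\Lambda\le2.46$, we would have $\vartheta>0.27$ and $H>0.78$. Then (21) would give the contradiction
$$\ln\Lambda\ge1-\frac{u-1.56u^2}{1+q}\ge1-\frac3{5\cdot6.24}>0.903>\ln2.46.$$
Thus $\Lambda>2.46$. In this range $K$ increases in both arguments, and $K(0.7,2.46)>9\ge\kappa$. Hence $q<0.7$, and the left side of (20) exceeds $1.24\cdot1.81>2$.

(ii) Take $\Lambda=4$. Since $\kappa>9$, there is $q\in(0,1)$ with $K(q,4)=\kappa$. Condition (20) holds for all $q<1$. From $\kappa\le4/(1-q)+4/3$ we get
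$$\frac{\ln4}{\ln(1/q)}\ge\frac q{1-q}\ln4\ge\Big(\frac\kappa4-\frac43\Big)\ln4>Q_-.$$
Apply Lemmas 4.2 and 4.4. □

**Remark 4.1.** If $\mu\ge1/2$, the lower bounds for $E_k^W$ in Theorem 4.2 remain true under the strong Wolfe condition $|g_{k+1}^Td_k|\le\mu|g_k^Td_k|$.

To see this, take $\eta=1$ in Lemma 4.2. The interpolation argument is unchanged. The second-phase steps become exact line minimizations and satisfy (3) with parameter $1/2$. Along the first-phase step $X_{i+1}-X_i$, the initial slope is at most $-tq^i$. By (19), the final slope is at most $F_{i+1}(1+bq/\Lambda)$, whether the new gradient is $G_{i+1}$ or $H_0$. The inequality $2bq<N-q$ gives
$$q\Big(1+\frac{bq}\Lambda\Big)<\frac{N+1}2<1+\frac{\Lambda-1}{2A}=\frac t2.$$
Since $F_{i+1}=(1+O(\delta^2))q^{i+1}$ uniformly in $i$, the strong condition holds for small $\delta$.

**Corollary 4.1.** Suppose that $c<1$ or $\sigma<1/2$, and that $\rho\ge1/(2(1-\sigma))$. Then there is $\epsilon>0$ such that $E_k^W=\Omega(k^\epsilon E_k^F)$, where both rules use the same $c$.

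*Proof.* We have $\sigma_0\ge\sigma$, so $P_0\le(1-c)/(\sigma c)$. Compare Theorem 3.3 with Theorem 4.1 if $c<1$, and with Theorem 4.2 if $c=1$. □

The quantity $E_k^W$ is a worst case over all acceptable steps, and a particular implementation may do better. For example, it may test (3) with parameter $1/2$. The last theorem shows that the loss does occur for the simple rule (B).

**Theorem 4.3.** Consider rule (B) under (H1) and (H2).

(i) If $\sigma\ge(1-\beta)/2$, then $f_k-f^*\le CLR^2/k$, where $C$ depends only on $\sigma$, $\beta$ and $\alpha_0L$.

(ii) If $\sigma<(1-\beta)/2$, there is $\bar\alpha=\bar\alpha(\sigma,\beta)>0$ such that the worst-case error with $\alpha_0=\bar\alpha/L$ is $\Omega(LR^2k^{-\gamma})$, where
$$\gamma=\frac1{\ln(1/\beta)}\ln\frac{\beta+\sigma}{\beta(1-\sigma)}<1.$$

*Proof.* (i) Normalize as in Section 3. Every step up to $2(1-\sigma)/L$ satisfies (3), so $\alpha_k\ge\min\{\alpha_0,2\beta(1-\sigma)/L\}$. This gives the first condition in (7). Inequality (14) uses only (3) and convexity, and it yields
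$$\|x_k\|^2\le R^2+\frac{\alpha_1f_1}\sigma+\frac1\sigma\sum_{1<i<k}f_i\big((1-2\sigma)\alpha_i-\alpha_{i-1}\big).$$
Each term of the sum is nonpositive, since $(1-2\sigma)\alpha_i\le\beta\alpha_i\le\alpha_{i-1}$. Also $\alpha_1f_1\le\alpha_0LR^2/(2\beta)$. Apply Lemma 3.1 with $p=0$.

(ii) Let $\Lambda=(1-\sigma)/(\beta+\sigma)>1$ and $q=\beta\Lambda<1$. Lemma 4.4(i) gives a chain with $A=1$. In Lemma 4.2, choose $L$ so that $h=2/L$ is a positive integer power of $\beta$. The steps of the resulting run are
$$1,\ \beta^{-1},\ \dots,\ \beta^{-(J-1)},\ h,\ h,\ \dots,$$
and each is the largest step satisfying (3). Rule (B) with $\alpha_0=\beta$ therefore produces exactly this run. The exponent is $\ln(1/q)/\ln(\Lambda/q)=\gamma$. Rescaling $f$ and $x$ gives any prescribed $L$ and $R$ and preserves $\alpha_0L$. □

## 5. Numerical Values

Table 1 lists the exponent $\gamma$ in the worst-case order $k^{-\gamma}$. The entries are rounded evaluations of (6), (9) and the bounds in Theorems 3.3 and 4.2(ii). They are not experimental results.

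**Table 1.** Worst-case exponents.

| Step rule | $c=1$ | $c=1/2$ |
|---|---|---|
| (W), $\sigma=10^{-4}$ | between $2.71\cdot10^{-4}$ and $2.89\cdot10^{-4}$ | $7.15\cdot10^{-5}$ |
| (W), $\sigma=0.1$ | 0.29 | 0.07 |
| (W), $\sigma=0.2$ | 0.55 | 0.14 |
| (W), $\sigma=0.3$ | 0.75 | 0.20 |
| (W), $\sigma=0.4$ | 0.90 | 0.26 |
| (F), $\rho=1$ | at least 1 | at least 1/3 |

For rule (B) with $\beta=1/2$ and $\sigma=10^{-4}$, the lower bound of Theorem 4.3(ii) has exponent about $4.3\cdot10^{-4}$.

## 6. Conclusion

On smooth convex functions of unrestricted dimension, the Armijo parameter affects the exponent of the worst-case rate in terms of the initial distance. In the usual range $\sigma<1/2$, the step (5) with $L\le L_k=O(L)$ has a strictly better exponent than the Wolfe line search, for every angle bound.

We found the exact order of the Wolfe search for steepest descent with $1/10\le\sigma<1/2$, for $c\le1/\cosh1$, and for $c<1$ with $\sigma\ge1/2$. Our bounds do not match for steepest descent with $\sigma<1/10$, where the two exponents differ by less than 7% as $\sigma\to0$. We have also not determined the exact order in general when $1/\cosh1<c<1$ and $\sigma<1/2$.

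## References

[1] Armijo, L. (1966) Minimization of Functions Having Lipschitz Continuous First Partial Derivatives. *Pacific Journal of Mathematics*, **16**, 1-3.

[2] Wolfe, P. (1969) Convergence Conditions for Ascent Methods. *SIAM Review*, **11**, 226-235.

[3] Nocedal, J. and Wright, S.J. (2006) Numerical Optimization. 2nd Edition, Springer, New York.

[4] Sun, J. and Zhang, J.P. (2001) Global Convergence of Conjugate Gradient Methods without Line Search. *Annals of Operations Research*, **103**, 161-173.

[5] Chen, X.D. and Sun, J. (2002) Global Convergence of a Two-Parameter Family of Conjugate Gradient Methods without Line Search. *Journal of Computational and Applied Mathematics*, **146**, 37-45.

[6] Shi, Z.J. and Shen, J. (2005) Convergence of Descent Method without Line Search. *Applied Mathematics and Computation*, **167**, 94-107.

[7] Zhou, G.M. (2009) A Descent Algorithm without Line Search for Unconstrained Optimization. *Applied Mathematics and Computation*, **215**, 2528-2533.

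[8] Chen, C.L., Luo, L.L., Han, C.H. and Chen, Y. (2018) Global Convergence of an Extended Descent Algorithm without Line Search for Unconstrained Optimization. *Journal of Applied Mathematics and Physics*, **6**, 130-137.

[9] Beck, A. and Teboulle, M. (2009) A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems. *SIAM Journal on Imaging Sciences*, **2**, 183-202.

[10] Burachik, R., Graña Drummond, L.M., Iusem, A.N. and Svaiter, B.F. (1995) Full Convergence of the Steepest Descent Method with Inexact Line Searches. *Optimization*, **32**, 137-146.

[11] Kiwiel, K.C. and Murty, K. (1996) Convergence of the Steepest Descent Method for Minimizing Quasiconvex Functions. *Journal of Optimization Theory and Applications*, **89**, 221-226.

[12] de Klerk, E., Glineur, F. and Taylor, A.B. (2017) On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions. *Optimization Letters*, **11**, 1185-1199.

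[13] Bolte, J. and Pauwels, E. (2020) Curiosities and Counterexamples in Smooth Convex Optimization. arXiv:2001.07999.

[14] Ma, J. and Chen, Y. (2026) A Lower Bound for Stepsize-Based Acceleration of Gradient Descent. arXiv:2608.10418.

[15] Tsai, C.-E., Fatkhullin, I., Zhang, L. and He, N. (2026) Lower Bounds for Anytime Acceleration of Gradient Descent. arXiv:2607.02053.

[16] DeVore, R.A. and Temlyakov, V.N. (1996) Some Remarks on Greedy Algorithms. *Advances in Computational Mathematics*, **5**, 173-187.

[17] Taylor, A.B., Hendrickx, J.M. and Glineur, F. (2017) Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods. *Mathematical Programming*, **161**, 307-345.
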